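# A Short Proof of the Maximum Likelihood Theorem for Privacy Preserving OLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the reconstruction theorem of Agrawal, Srikant and Thomas. The theorem says that, under retention replacement with positive retention probabilities, matrix inversion yields the maximum likelihood estimator of the subcube counts. Estimated counts may be negative, provided the perturbed counts they predict are not. The proof adapts the classical Poisson form of the multinomial likelihood, and consists of one identity and the sign of one derivative. It also gives uniqueness and covers empty subcubes without a separate case. We further derive the same authors' privacy bounds, for an adversary who learns that a perturbed row lies in the protected product set, from a single inequality.

## 1. INTRODUCTION

Count queries over private data can be answered without collecting the data in the clear. In the scheme of Agrawal, Srikant and Thomas [1], each of $n$ clients randomizes its row before releasing it. A query with $k$ predicates divides the rows into $2^k$ classes. The server observes the vector $y$ of class sizes after randomization, and knows the matrix $A$ of transition probabilities between classes. It estimates the original sizes by $yA^{-1}$.

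Theorem 2 of [1] justifies this estimate as a maximum likelihood estimator (MLE). That paper does not single out a main theorem. We take Theorem 2 as the main one, since it underlies multi-column reconstruction and has the longest proof. We also reprove the paper's privacy and accuracy theorems.

The difficulty in Theorem 2 is that the unknown counts must sum to $n$, so they cannot be optimized one at a time. The proof in [1] introduces a Lagrange multiplier, verifies a stationary point, and shows that the Hessian is negative semidefinite. Our approach is to multiply the likelihood by the constant $e^{-n}$ and use the constraint to distribute this constant among the classes. Each class then contributes a factor with a single peak, and $yA^{-1}$ puts every factor at its peak.

Section 2 describes earlier proofs and the origin of the method. Section 3 fixes the model. Section 4 states the main theorem and compares its proofs. Section 5 treats privacy breaches, Section 6 gives two extensions, and Section 7 summarizes. The theorems are proved in the Appendix.

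## 2. RELATED WORK

Retention replacement is a form of *randomized response* [15]; see [13] for a review. The tensor product description of independently randomized columns appears in [4].

The earlier arguments for the MLE property that we know fall into three groups. The first uses *constrained optimization*, as in [1]. The second uses *invariance*: it quotes the MLE of a multinomial distribution and transports it through $A^{-1}$, as Vinterbo does [14]. The third uses *divergence*: maximizing the likelihood amounts to minimizing a Kullback–Leibler divergence (see, e.g., [10]), after which Gibbs' inequality applies. Section 4.3 compares our proof with each.

The device we use is not new. The agreement between multinomial and Poisson maximum likelihood is classical for contingency tables [3], and is known as the *multinomial-Poisson transformation* [2]. It is closely related to Pólya's proof of the arithmetic-geometric mean inequality [12, Chapter 2]. Davis and Jones [5] give two simple derivations of the multinomial MLE. We know their paper only from its abstract, and claim no priority for the unperturbed case. Our contribution is the resulting direct proof of the theorem in [1], which we have not seen in the literature on randomized response.

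Requiring the estimated counts to be nonnegative gives a different problem. It is solved iteratively in [6], and in closed form for one symmetrically randomized column in [9, 11].

Privacy breaches were formalized in [7] and bounded there through likelihood ratios. Our privacy proof condenses the argument of [1], which rests on the same idea.

## 3. DATA PERTURBATION

The table $T$ has $n\ge1$ rows, and a query involves $k$ of its columns. Column $r$ has a domain $D_r$, a *replacing distribution* on $D_r$, and a *retention probability* $p_r\in(0,1]$. The replacing distribution need not be uniform.

DEFINITION 1. **Retention Replacement** [1]**:** *The perturbed table $T'$ keeps an entry of column $r$ with probability $p_r$, and otherwise substitutes a fresh draw from the replacing distribution. All random choices are independent of one another and of $T$.*

The $r^{th}$ predicate of the query tests membership in a set $S_r\subseteq D_r$. Let $m_r$ be the probability of $S_r$ under the replacing distribution. The *state* of a row is the element of $\{0,1\}^k$ recording which predicates it satisfies. The transition matrix on states is $A=A_1\otimes\cdots\otimes A_k$, where

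$$A_r=\begin{bmatrix} p_r+(1-p_r)(1-m_r) & (1-p_r)m_r\\ (1-p_r)(1-m_r) & p_r+(1-p_r)m_r\end{bmatrix}.$$

Each $A_r$ has row sums 1 and determinant $p_r>0$. Hence $A$ has row sums 1 and inverse $A_1^{-1}\otimes\cdots\otimes A_k^{-1}$.

## 4. RECONSTRUCTION

### 4.1 The Relaxed Likelihood

Let $y_j$ be the number of rows of $T'$ in state $j$, so that $\sum_j y_j=n$. Both $y$ and the candidate counts $x$ are row vectors. If the original states are drawn independently from $x/n$, the perturbed states are drawn independently from $xA/n$. The observed sequence of states therefore has likelihood

$$L(x)=\prod_j\left(\frac{(xA)_j}{n}\right)^{y_j},\qquad 0^0=1.$$

DEFINITION 2. **Relaxed Distribution:** *A real vector $x$ is a relaxed distribution if $\sum_i x_i=n$ and $xA\ge0$. The entries of $x$ may be negative.*

The condition $xA\ge0$ says that the predicted probabilities are nonnegative. It is implicit in [1], whose proof takes the logarithm of every entry of $xA$. It also cannot be omitted: for $k=1$, $y=[n,0]$ and $xA=[n+t,-t]$, the formula for $L$ gives $(1+t/n)^n$, which is unbounded.

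### 4.2 Matrix Inversion

THEOREM 1 (Theorem 2 of [1], with uniqueness). *For any positive retention probabilities and any observed counts $y$, the vector $\hat x=yA^{-1}$ is a relaxed distribution, and is the unique maximizer of $L$ among relaxed distributions.*

For example, let $k=1$, $p_1=0.2$, $m_1=0.5$ and $y=[70,30]$. Write $z=xA$. Since $z_0+z_1=100$, the likelihood is a constant multiple of

$$\left(z_0^{70}e^{-z_0}\right)\left(z_1^{30}e^{-z_1}\right).$$

The first factor peaks at $z_0=70$ and the second at $z_1=30$. Solving $xA=[70,30]$ gives $\hat x=[150,-50]$. The general proof is this same calculation.

Every nonnegative $x$ with sum $n$ is a relaxed distribution. So whenever $\hat x\ge0$, it is also the unique MLE under the exact constraints.

### 4.3 Comparison with Earlier Proofs

**Constrained optimization:** The multiplier, the stationarity equations and the Hessian of [1] all disappear. The stationarity calculation in [1] also divides by each $y_j$, so as written it omits empty states.

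**Invariance:** This argument is brief because it cites the multinomial MLE. That result is the case $A=I$ of Theorem 1, and the substitution $z=xA$ makes the two equivalent. The citation thus contains the whole difficulty. Our proof cites nothing.

**Divergence:** Written out, this is the simplest earlier proof we know. One first proves $\ln u\le u-1$. One then sets $J=\{j:y_j>0\}$ and disposes of the case in which $z_j=0$ for some $j\in J$. In the remaining case,

$$\ln\frac{L(x)}{L(\hat x)}=\sum_{j\in J}y_j\ln\frac{z_j}{y_j}\le\sum_{j\in J}(z_j-y_j)\le0,$$

and uniqueness follows by examining equality. Our proof rests on an equivalent one-variable fact, but stops once that fact is established. It needs no logarithm, likelihood ratio, restriction to $J$, or separate treatment of zeros or of equality. The saving over this proof is modest, and lies in the steps removed rather than in a new inequality.

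## 5. GUARANTEES AGAINST PRIVACY BREACHES

In this section all columns have the same retention probability $p$. Let $X$ be a random row, with arbitrary correlations among its columns, and let $Y$ be its perturbation. For $S=S_1\times\cdots\times S_k$, put

$$p_S=P[X\in S],\qquad m_S=\prod_r m_r,\qquad U=\prod_r\bigl(p+(1-p)m_r\bigr).$$

DEFINITION 3. **Privacy Breach:** *Let $0<\rho_1<\rho_2<1$. There is a $(\rho_1,\rho_2)$ breach on $S$ if $p_S\le\rho_1$, $P[Y\in S]>0$, and $P[X\in S\mid Y\in S]\ge\rho_2$.*

An $(s,\rho_1,\rho_2)$ breach in the sense of [1] is such a breach with $p_S/m_S<s$.

THEOREM 2 (Theorems 5 and 4 of [1]). *Let $S$ be a product set with $m_S>0$. A $(\rho_1,\rho_2)$ breach on $S$ implies*

$$\frac{p_S}{m_S}\ge\frac{\rho_2(1-\rho_1)(1-p)^k}{(1-\rho_2)\,U}.$$

*For $k=1$ it also implies*

$$\frac{p_S}{m_S}\ge\frac{(\rho_2-\rho_1)(1-p)}{(1-\rho_2)\,p}.$$

The adversary here observes the event $Y\in S$, as in Definition 5 of [1] and in the proofs of both theorems there. The bounds do not extend to arbitrary observations. Take $k=1$, $p<1$, uniform replacement on $[0,1]$, and $S=[0,\frac12]$. Let $X=0$ with probability $\eta>0$, and $X=1$ otherwise. Then $p_S/m_S=2\eta$ is arbitrarily small, yet $P[X\in S\mid Y=0]=1$.

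## 6. EXTENSIONS

### 6.1 Other Perturbations

The proof of Theorem 1 does not use the tensor structure. Let $A$ be any stochastic matrix, possibly rectangular or singular, for which $xA=y$ has a real solution. The same proof shows that the maximizers of $L$ among relaxed distributions are exactly the solutions of this system.

### 6.2 Accuracy of Reconstruction

Theorem 1 of [1] bounds the error for one column using a Chernoff bound, and the multi-column case is only sketched there. For completeness we record a bound for every $k$. It uses the standard debiasing of each response, in product form as in [14], together with Hoeffding's inequality. We claim no novelty for this method.

THEOREM 3. *Fix $T$, and let $f$ be the fraction of its rows that satisfy all $k$ predicates. Let $f'=\hat x_{1\cdots1}/n$. For positive retention probabilities and any $\epsilon>0$,*

$$P\bigl[\,|f'-f|\ge\epsilon\,\bigr]\le2\exp\bigl(-2n\epsilon^2p_1^2\cdots p_k^2\bigr).$$

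For $k=1$, $0<\delta<1$ and $n\ge4\ln(2/\delta)(p_1\epsilon)^{-2}$, the right side is at most $2(\delta/2)^8<\delta$. This recovers Theorem 1 of [1].

## 7. SUMMARY AND FUTURE WORK

For retention replacement with positive retention probabilities, we have given:

- A proof, from one identity and one derivative, that matrix inversion yields the unique MLE among relaxed distributions, even when some states are empty.
- A single inequality that yields both privacy bounds of [1] for the observation $Y\in S$.
- An explicit error bound for multi-column counts.

It would be useful to have a comparably short proof that the iterative Bayesian technique converges to the MLE under the exact constraints.

## 9. APPENDIX

**Theorem 1.** For positive retention probabilities, $\hat x=yA^{-1}$ is a relaxed distribution, and is the unique maximizer of $L$ among relaxed distributions.

PROOF: Write $z=xA$. The rows of $A$ sum to 1, so $z$ and $x$ have the same sum. Hence $\hat x$, for which $z=y$, is a relaxed distribution, and every relaxed distribution satisfies

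$$L(x)=\left(\frac en\right)^{n}\prod_j z_j^{\,y_j}e^{-z_j}.$$

For $c\ge0$, the nonnegative function $t^ce^{-t}$ on $[0,\infty)$ attains its positive maximum only at $t=c$, because its derivative $(c-t)\,t^{c-1}e^{-t}$ has the sign of $c-t$ for $t>0$. So the product is largest exactly when $z=y$, that is, when $x=\hat x$. □

**Theorem 2.** For a product set $S$ with $m_S>0$, a $(\rho_1,\rho_2)$ breach on $S$ implies $\frac{p_S}{m_S}\ge\frac{\rho_2(1-\rho_1)(1-p)^k}{(1-\rho_2)U}$. For $k=1$ it also implies $\frac{p_S}{m_S}\ge\frac{(\rho_2-\rho_1)(1-p)}{(1-\rho_2)p}$.

PROOF: Any fixed row lands in $S$ with probability at least $(1-p)^km_S$, by having all its entries replaced. Any fixed row in $S$ stays in $S$ with probability $U$. A breach therefore gives

$$\rho_2(1-p_S)(1-p)^km_S\;\le\;\rho_2\,P[X\notin S,\,Y\in S]\;\le\;(1-\rho_2)\,P[X\in S,\,Y\in S]\;=\;(1-\rho_2)\,p_S\,U,$$

where the middle inequality restates $P[X\in S\mid Y\in S]\ge\rho_2$. Since $p_S\le\rho_1$, the first bound follows.

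For $k=1$ we have $U=p+(1-p)m_S$. Subtracting $(1-\rho_2)p_S(1-p)m_S$ from the two ends of the chain leaves

$$(\rho_2-p_S)(1-p)m_S\le(1-\rho_2)\,p\,p_S.$$

Since $p_S\le\rho_1$, the second bound follows. □

**Theorem 3.** For a fixed table, positive retention probabilities and $\epsilon>0$, we have $P[\,|f'-f|\ge\epsilon\,]\le2\exp(-2n\epsilon^2p_1^2\cdots p_k^2)$.

PROOF: Hoeffding's inequality [8, Theorem 2] states that the average of $n$ independent variables, each confined to an interval of length $\ell$, differs from its mean by at least $\epsilon$ with probability at most $2\exp(-2n\epsilon^2/\ell^2)$.

For a bit $b$ and a state $j$, put

$$w_r(b)=\frac{b-(1-p_r)m_r}{p_r},\qquad w(j)=\prod_r w_r(j_r),$$

and regard $w_r$ and $w$ as column vectors. Direct multiplication gives $A_rw_r=[0,1]^{\mathsf T}$, so $Aw$ is the indicator of the state $1\cdots1$. It follows that $nf'=\hat xAw=yw$. Thus $f'$ is the average of $w$ over the $n$ independent perturbed states. A row with original state $i$ contributes a term of mean $(Aw)_i$, so $f'$ has mean $f$.

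Any two values of $w$ differ by at most

$$\sum_j|w(j)|=\prod_r\bigl(|w_r(0)|+|w_r(1)|\bigr)=\frac1{p_1\cdots p_k}.$$

Hoeffding's inequality with this value of $\ell$ gives the bound. □
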